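# Generalization Error Bounds via Central Moments of the Information Density Alone

Claude

*Autonomous unpublished manuscript*

**Abstract.** Known generalization bounds that involve a central moment of the information density also involve its mean, the mutual information. We show that the mean can be dropped if the moment is controlled for every data distribution, and we determine what takes its place.

If the information density has variance at most $V$ for all i.i.d. training data of size $n$, then the mutual information is at most $\pi\sqrt{nV}$. The worst-case average generalization error for $\sigma$-subgaussian losses is then asymptotic to $\sigma\sqrt{2\pi}\,(V/n)^{1/4}$. We also obtain exact asymptotics for higher moments and for PAC-Bayesian and single-draw bounds.

If the variance bound holds for all independent, not necessarily identically distributed, training data, then a constant multiple of $V$ itself replaces the mutual information. The optimal rate becomes $\sqrt{V/n}$.

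## I. Introduction

Following Russo and Zou [1] and Xu and Raginsky [2], many authors have bounded the generalization error of a learning algorithm by the amount of information that its output carries about the training data. This paper asks what can be inferred when one knows only how much this amount fluctuates.

Let the instance space $\mathcal Z$ and the hypothesis space $\mathcal W$ be standard Borel. An algorithm is a kernel $P_{W|Z^n}$, applied to $n$ i.i.d. samples from $P_Z$. Given a loss $\ell$, put
$$\mathrm{gen}(w,z^n)=\frac1n\sum_{i=1}^n\ell(w,z_i)-\mathbb E_{P_Z}[\ell(w,Z)],$$
and write $\mathrm{gen}$ for $\mathrm{gen}(W,Z^n)$. We assume that $\ell(w,Z)$ is $\sigma$-subgaussian under $P_Z$ for each $w$. An *average* bound concerns $|\mathbb E[\mathrm{gen}]|$. A *PAC-Bayesian* bound concerns $|\mathbb E[\mathrm{gen}\mid Z^n]|$ and a *single-draw* bound concerns $|\mathrm{gen}|$; these two must hold with probability at least $1-\delta$. Logarithms are natural, $m\in[2,\infty)$, $\|\cdot\|_m$ is the $L^m$ norm, and $|\cdot|$ is the Euclidean norm.

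When the input of the algorithm has law $\mu$ on $\mathcal Z^n$, denote the output law by $q_\mu$, and define
$$\imath_\mu=\log\frac{dP_{W|Z^n}}{dq_\mu}(W),\qquad I(\mu)=\mathbb E_\mu[\imath_\mu],\qquad M_m(\mu)=\|\imath_\mu-I(\mu)\|_m .$$
We set $M_m(\mu)=\infty$ if $I(\mu)=\infty$. Thus $I(W;Z^n)=I(P_Z^n)$. The average bound in [2] is
$$|\mathbb E[\mathrm{gen}]|\le\sqrt{2\sigma^2I(W;Z^n)/n}.\tag{1}$$
Hellström and Durisi [3, Sec. III-A] brought in the central moments and proved the single-draw bound
$$|\mathrm{gen}|\le\sqrt{\frac{2\sigma^2}{n}\Big(I(W;Z^n)+\frac{M_m(P_Z^n)}{(\delta/2)^{1/m}}+\log\frac4\delta\Big)}.\tag{2}$$
Related bounds use conditional information [4], [5], individual samples [6], or other divergences [7], [8]. Each of them requires some measure of dependence to be small.

Is the mutual information in (2) needed? For a single $P_Z$, it is. If $P_Z$ is uniform on a large finite set, the algorithm $W=Z^n$ memorizes the data and has a constant information density. However, $P_Z$ is unknown, so information constraints are commonly imposed for all distributions [5], [9]. This leads to two quantities that depend on the algorithm alone:
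$$M_m^{\rm iid}=\sup_PM_m(P^n),\qquad M_m^{\rm ind}=\sup_{P_1,\dots,P_n}M_m(P_1\times\dots\times P_n).$$

We know of no earlier generalization bound in terms of either quantity alone. The closest inequalities that we know come from the study of Markov processes. One bounds a relative entropy by the fluctuations of the log-likelihood ratio, but needs the total variation distance to stay away from one [10, Lem. 1]. Another bounds these fluctuations by a Fisher information under a curvature condition [10, Lem. 3]. In Section IV we need an estimate in the opposite direction.

*Contributions:* We first prove that every algorithm satisfies
$$I(W;Z^n)\le\pi\sqrt n\,M_2^{\rm iid}.\tag{3}$$
For the $m$th moment, the leading constant improves to $c_m=\pi/\|G\|_m$, where $G$ is standard normal. We then show that the resulting generalization bounds are optimal. Under the constraint $M_m^{\rm iid}\le M$, and in the regime specified in Theorem 3, the best single-draw bound is asymptotic to
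$$\sqrt{\frac{2\sigma^2M}{n}\big(c_m\sqrt n+\delta^{-1/m}\big)}.\tag{4}$$
A bounded central moment therefore guarantees generalization, at the rate $n^{-1/4}$ and no faster.

The answer changes if the moments are controlled for all independent inputs. For a universal constant $C$, we prove the single-draw bound
$$|\mathrm{gen}|\le\sqrt{\frac{C\sigma^2}{n}\Big((M_2^{\rm ind})^2+\frac{M_m^{\rm ind}}{\delta^{1/m}}+\log\frac2\delta\Big)}.\tag{5}$$
This has the form of (2), with the variance of the information density in place of its mean. It does not follow from (2), since the mean can exceed the variance by an unbounded factor.

## II. Bounds via a Cramér–Rao Argument

The information density behaves like an estimator of the mutual information. If its variance is small, the quantity that it estimates must change slowly with the data distribution. Part (a) of the next lemma expresses this through the argument of Chapman and Robbins [11].

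**Lemma 1.** (a) If $M_2(\nu)$ and $\chi^2(\mu\|\nu)$ are finite, then
$$I(\mu)-I(\nu)\le M_2(\nu)\sqrt{\chi^2(\mu\|\nu)}.$$
(b) For probability measures $q\ll q'$, we have $\mathbb E_q|\log(dq/dq')|^m\le C_m\,\chi^2(q\|q')$, where $C_m$ depends only on $m$ and $C_2=1$.

*Proof:* We have $\mathbb E_\mu[\imath_\nu]=I(\mu)+D(q_\mu\|q_\nu)\ge I(\mu)$. Hence
$$I(\mu)-I(\nu)\le\mathbb E_\nu\big[(d\mu/d\nu-1)(\imath_\nu-I(\nu))\big],$$
and the Cauchy–Schwarz inequality gives (a). Part (b) follows by integrating the elementary inequality $x|\log x|^m\le C_m(x-1)^2$ with respect to $q'$. ∎

**Theorem 1.** If $M_2^{\rm iid}<\infty$, then for all distributions $P,Q$ on $\mathcal Z$,
$$|I(P^n)-I(Q^n)|\le2\sqrt n\,M_2^{\rm iid}\arccos\int\sqrt{dP\,dQ}.$$
In particular, (3) holds.

*Proof:* Assume that $P\ne Q$. Let $p,q$ be their densities with respect to $P+Q$, and let $\phi\in(0,\pi/2]$ be the arccosine above. For $\theta\in[0,2\phi]$, define $P_\theta$ by
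$$\sqrt{p_\theta}=\frac{\sin(\phi-\theta/2)\sqrt q+\sin(\theta/2)\sqrt p}{\sin\phi}.$$
This is a great-circle arc on the unit sphere of $L^2$, traversed at speed $1/2$. For interior $\theta$, both coefficients are positive, so $(p_{\theta+h}-p_\theta)/(hp_\theta)$ is uniformly bounded for small $h$. Dominated convergence gives $\chi^2(P_{\theta+h}\|P_\theta)=h^2+o(h^2)$. Therefore $\chi^2(P^n_{\theta+h}\|P^n_\theta)=nh^2+o(h^2)$. By Lemma 1(a), the upper right derivative of $I(P_\theta^n)$ is at most $\sqrt nM_2^{\rm iid}$ on $(0,2\phi)$.

To integrate this estimate, we check continuity on $[0,2\phi]$. The law $P_\theta$ is a mixture, with continuous weights, of at most three fixed laws, whose densities are proportional to $p$, $q$ and $\sqrt{pq}$. Let $B^n$ record the components from which the samples are drawn. Then
$$I(P_\theta^n)=I(W;B^n)+\sum_b\Pr\nolimits_\theta[B^n=b]\,I(W;Z^n\mid B^n=b).$$
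The first term is the mutual information of a fixed channel with finite input alphabet, so it is continuous. The informations in the sum do not depend on $\theta$, and they are finite because $I(P_\phi^n)$ is finite. This proves continuity.

Exchanging $P$ and $Q$ gives the two-sided bound. To obtain (3), take $Q$ to be a point mass, for which $I(Q^n)=0$. ∎

### A. Higher Moments

The sharp constant for $m>2$ comes from averaging over translations, as in the local asymptotic minimax theory of estimation [12].

**Theorem 2.** For every $m\geq2$ and $\zeta>0$, there are $C$ and $n_0$ such that every algorithm with $n\ge n_0$ satisfies
$$I(W;Z^n)\le\sqrt n\,\big((c_m+\zeta)M_m^{\rm iid}+C\big).\tag{6}$$

*Proof:* Write $M=M_m^{\rm iid}$ and assume that it is finite. Fix a point mass $Q$. For $\theta\in[0,\pi]$, let $t_\theta=\sin^2(\theta/2)$ and $P_\theta=(1-t_\theta)Q+t_\theta P_Z$. We write $\imath_\theta,q_\theta,I_\theta$ for the quantities associated with $P_\theta^n$. By data processing, $\int\sqrt{dP_\theta\,dP_s}\ge\cos((\theta-s)/2)$. Theorem 1 thus shows that $I_\theta$ is $\sqrt nM$-Lipschitz. Also, $I_0=0$.

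Fix $\eta\in(0,1)$ and $L,h>0$, and let $n>h^2/\eta^2$. Consider $s\in[\eta,\pi-\eta]$ and $\theta=s+u/\sqrt n$ with $u\in[0,h]$. Put $f(u)=I_\theta$. Let $K\sim\mathrm{Bin}(n,t_\theta)$ count the samples drawn from the component $P_Z$. The law of $(W,Z^n)$ given $K$ does not depend on $\theta$, so neither does $g(k)=\mathbb E[\imath_s\mid K=k]$.

We have $\imath_s=\imath_\theta+\log(dq_\theta/dq_s)$. Data processing gives $\chi^2(q_\theta\|q_s)\le\exp(h^2/\sin^2\eta)$. By Lemma 1(b) and Jensen's inequality,
$$\mathbb E_\theta^{1/m}|g(K)-f(u)|^m\le M+C',\qquad C'=C'(m,h,\eta).\tag{7}$$

Let $\varphi$ be the standard normal density, and define $\|a\|_*=(\int_{-L}^L|a|^m\varphi)^{1/m}$. Put $v=\sqrt n\sin(s)/2$ and $T(x)=g(\lfloor nt_s+vx\rfloor)$. Since $nt_\theta=nt_s+vu+O(1)$, the de Moivre–Laplace theorem gives
$$v\Pr\nolimits_\theta\big[K=\lfloor nt_s+v(x+u)\rfloor\big]\big/\varphi(x)\to1,$$
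uniformly in $s$, $u$ and $|x|\le L$. For large $n$, it follows from (7) that
$$\|T(\cdot+u)-f(u)\|_*\le M':=(1+\eta)(M+C'),\qquad 0\le u\le h.\tag{8}$$

Now let $\bar T(x)=\int_0^h(T(x+u)-f(u))\,du$, so that $\|\bar T\|_*\le hM'$. With $\Delta=f(h)-f(0)$,
$$\bar T(x)-\bar T(0)=\int_0^x\big(T(h+y)-T(y)\big)\,dy=\Delta x+e(x).$$
Applying (8) at $u=0$ and $u=h$ gives $|e(x)|\le2M'/\varphi(L)$ for $|x|\le L$. By the symmetry of $\varphi$,
$$|\Delta|\,\|x\|_*\le\|\bar T(0)+\Delta x\|_*\le M'\big(h+2/\varphi(L)\big).$$

We cover $[\eta,\pi-\eta]$ by at most $\pi\sqrt n/h$ consecutive windows of length $h/\sqrt n$, and use the Lipschitz bound on the rest of $[0,\pi]$. This yields
$$I_\pi\le2\eta\sqrt nM+\pi\sqrt n\,M'\,\frac{1+2/(h\varphi(L))}{\|x\|_*}.$$
Since $\|x\|_*\to\|G\|_m$ as $L\to\infty$, we obtain (6) by choosing $\eta$ small, $L$ large, and then $h$ large. ∎

### B. Average, PAC-Bayesian, and Single-Draw Bounds

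**Corollary 1.** Let $\bar I$ be the right-hand side of (3) or, if $n\ge n_0$, of (6). Then $|\mathbb E[\mathrm{gen}]|\le\sqrt{2\sigma^2\bar I/n}$. For every $\kappa\in(0,1)$, the quantity
$$\sqrt{\frac{2\sigma^2}{n}\Big(\bar I+\frac{M_m^{\rm iid}}{((1-\kappa)\delta)^{1/m}}+\log\frac2{\kappa\delta}\Big)}$$
is both a single-draw bound and a PAC-Bayesian bound.

*Proof:* The first claim follows from (1). Write $\imath=\imath_{P_Z^n}$. By [3, Thm. 1], for every $\lambda\in\mathbb R$,
$$\mathbb E\exp\big(\lambda\,\mathrm{gen}-\lambda^2\sigma^2/(2n)-\imath\big)\le1.$$
Fix $\lambda>0$ and apply Markov's inequality at $\pm\lambda$. With probability at least $1-\kappa\delta$,
$$\lambda|\mathrm{gen}|\le\lambda^2\sigma^2/(2n)+\imath+\log(2/(\kappa\delta)).$$
Moreover, $\imath\le\bar I+M_m^{\rm iid}((1-\kappa)\delta)^{-1/m}$ except with probability $(1-\kappa)\delta$. After this substitution the optimal $\lambda$ is deterministic, and it gives the single-draw bound. By Jensen's inequality, the same steps apply to $\mathbb E[\mathrm{gen}\mid Z^n]$ and $\mathbb E[\imath\mid Z^n]$. ∎

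## III. Tightness via Randomness Extraction

Let $\epsilon_{\rm av}$, $\epsilon_{\rm pb}$ and $\epsilon_{\rm sd}$ be the smallest average, PAC-Bayesian and single-draw bounds that hold for all learning problems with a $\sigma$-subgaussian loss and $M_m^{\rm iid}\le M$.

**Theorem 3.** Fix $m\geq 2$ and let $n\to\infty$. Let $M=M_n$ be bounded away from zero, let $\delta=\delta_n\le1/2$, and assume that $M(\sqrt n+\delta^{-1/m})=o(n)$. Then
$$\epsilon_{\rm av}\ge(1-o(1))\sqrt{2\sigma^2c_mM/\sqrt n},$$
and both $\epsilon_{\rm pb}$ and $\epsilon_{\rm sd}$ are at least $1-o(1)$ times (4). If $m=2$ or $M\to\infty$, all three inequalities are asymptotic equalities.

For $m>2$ and bounded $M$, Corollary 1 still matches these lower bounds, with $\pi$ in place of $c_m$.

The algorithm in the proof overfits when the samples are distinct. Otherwise it reveals information about their order, in the manner of Elias's extractor [13]. This information is irrelevant to the loss. Its role is to let the information density fall gradually to zero as the data distribution approaches a point mass.

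*Proof:* The assumptions imply that $\log(1/\delta)=O(\log n)$. The upper bounds therefore follow from Corollary 1 with $\kappa=1/n$.

For the lower bounds, we may assume by scaling that $\sigma=1/2$. Let $\mathcal Z=\{1,\dots,d\}$ with $d=n^3$. A hypothesis is a pair $w=(\xi,u)\in\{0,1\}^d\times[0,1)$, with loss $\ell(w,z)=\xi_z$. Let $Q$ be the uniform law on hypotheses. Below, all asymptotic estimates are uniform in the data distribution $P$.

*Step 1: the algorithm.* Fix $\zeta\in(0,1)$. Since $\int_0^1dx/\sqrt{x(1-x)}=\pi$, there are $\eta\in(0,1/3)$ and a smooth nonincreasing function $\psi$ with
$$\psi=(1-\zeta)\pi\ \text{ on }[0,\eta],\qquad\psi=0\ \text{ on }[1-\eta,1],\qquad|\psi'(x)|\le\frac{1-\zeta/2}{\sqrt{x(1-x)}}.$$
Let $\hat P\in\mathbb R^d$ be the empirical distribution, and put
$$r=\frac{M\sqrt n}{\|G\|_m}\psi(|\hat P|),\qquad R_0=(1-\zeta)c_mM\sqrt n,\qquad R_1=R_0+(1-\zeta)M\delta^{-1/m}.$$
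For $b\in\{0,1\}$, let $j_b$ be the least integer with $\binom n{j_b}\ge2^ne^{-R_b}$. Since $R_b/\log n\to\infty$ and $R_b=o(n)$, Stirling's formula gives
$$\beta_b:=1-2j_b/n\sim\sqrt{2R_b/n}.$$
The ratio of consecutive binomial coefficients at $j_b$ tends to one, so $\log(2^n/\binom n{j_b})=R_b-o(1)$.

Let $N$ be the number of distinct rearrangements of $z^n$, and let $\tau\in\{0,\dots,N-1\}$ be the lexicographic rank of $z^n$ among them. Given $\hat P$, the rank is uniform, whatever $P$ is. Let $A$ be the event that the samples are distinct.

- On $A$, set $b=1$ if $\tau<(1+\zeta/2)\delta N$, and $b=0$ otherwise. Draw $W$ from $Q$ conditioned on $\sum_i\xi_{z_i}=j_b$.
- On $A^c$, set $b=0$ and $a=\lceil Ne^{-r}\rceil$. Draw $W$ from $Q$ conditioned on $u\in[\tau/N,(\tau+a)/N)$ modulo one.

Let $f(w|z^n)$ be the density of this kernel with respect to $Q$. On $A$ we have $|\hat P|=n^{-1/2}$, so $r=R_0$ for large $n$. On $A^c$, the density equals $N/a$ on its support, and this is $1$ if $r=0$. If $r>0$, every symbol has frequency below $1-\eta$. Some set of symbols then occupies between $\eta n$ and $(1-\eta)n$ positions, so $N\ge2^{\eta n}$ and $\log(N/a)=r-o(1)$. In all cases,
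$$\imath_{P^n}=r+(R_1-R_0)b-\log\frac{dP_W}{dQ}(W)+o(1).\tag{9}$$

*Step 2: the output law.* On $A^c$, the $N$ arcs cover every point exactly $a$ times. Hence $dP_W/dQ=1+\mathbb E[1_A(f(\cdot|Z^n)-1)]$. Using primes for an independent training set, we get
$$\chi^2(P_W\|Q)=\mathbb E\big[1_A1_{A'}(\mathbb E_Q[ff']-1)\big].$$

Suppose that $A$ and $A'$ hold and that the two sets share $k$ symbols. Under $f'$, the shared coordinates of $\xi$ are drawn without replacement from $n$ bits, of which at most $(1+\beta_1)n/2$ have either value. Bounding the density of these coordinates gives
$$\mathbb E_Q[ff']\le\gamma_k:=\min\Big\{e^{R_1},\Big(\frac{1+\beta_1}{1-k/n}\Big)^k\Big\}.$$
For fixed $k$, we have $\gamma_k\to1$. For large $n$, we also have $1\le\gamma_k\le(3/2)^k$ for all $k$: use the second term if $k\le n/4$, and the first otherwise.

Now condition on the multiset of all $2n$ samples. The event $A\cap A'$ is impossible if a symbol occurs three or more times. Otherwise, let $k$ symbols occur twice. Each of these pairs must be split between the two training sets, which has probability
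$$\prod_{l=n-k+1}^n\frac l{2l-1}\le\prod_{l=1}^k\frac{l}{2l-1}\le\prod_{l=1}^k\frac{l+1}{2l}=(k+1)2^{-k}.$$
Consequently, $\chi^2(P_W\|Q)\le\max_k(k+1)2^{-k}(\gamma_k-1)\to0$. By Lemma 1(b), the logarithm in (9) is $o(1)$ in $L^m$.

*Step 3: the central moment.* Since $\mathbb E|\hat P-P|^2\le1/n$, McDiarmid's inequality gives $\big\||\hat P-P|\big\|_{2m}=O(n^{-1/2})$. The Hessian of $x\mapsto\psi(|x|)$ has operator norm bounded independently of $d$. Taylor's formula therefore yields
$$\psi(|\hat P|)=\psi(|P|)+\frac1n\sum_iX_i+O(|\hat P-P|^2),\qquad X_i=\psi'(|P|)\Big(\frac{P(Z_i)}{|P|}-|P|\Big).$$

The variable $P(Z_i)/|P|$ lies in $[0,1]$ and has mean $|P|$, so its variance is at most $|P|(1-|P|)$. The $X_i$ are thus i.i.d., centered and uniformly bounded, with variance at most $(1-\zeta/2)^2$. Take any sequence of distributions along which this variance converges. Lindeberg's theorem applies to $n^{-1/2}\sum_iX_i$, and Hoeffding's inequality gives convergence of its moments. It follows that
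$$\|r-\mathbb Er\|_m\le(1-\zeta/2+o(1))M.\tag{10}$$
Also, $\mathbb E|b-\mathbb Eb|^m\le\mathbb Eb=(1+\zeta/2+o(1))\,\delta\Pr[A]$. Hence
$$(R_1-R_0)\|b-\mathbb Eb\|_m\le\Pr[A]^{1/m}(1-\zeta/2+o(1))M.\tag{11}$$

If $|P|\le\eta$, then $X_i=0$ and the left-hand side of (10) is $o(M)$. If $|P|>\eta$, then $\Pr[A]\le\Pr[|\hat P-P|\ge\eta-n^{-1/2}]=O(1/n)$, and (11) is $o(M)$. In both cases, (9) gives $M_m(P^n)\le(1-\zeta/2+o(1))M$. Thus $M_m^{\rm iid}\le M$ for large $n$.

*Step 4: the generalization error.* Let $P_Z$ be uniform, so that $\Pr[A]\ge1-1/(2n)$. On $A^c$, we have $\mathbb E[\mathrm{gen}\mid Z^n]=0$. On $A$,
$$\mathbb E[\mathrm{gen}\mid Z^n]=-\frac{\beta_b}2\Big(1-\frac nd\Big),\qquad\mathrm{Var}(\mathrm{gen}\mid Z^n)\le\frac1{4d}.$$
Therefore $|\mathbb E[\mathrm{gen}]|\ge(1-o(1))\sqrt{2\sigma^2R_0/n}$. By Chebyshev's inequality, with probability at least $(1-1/n)(1+\zeta/2)\delta$, we have $b=1$ and $\mathrm{gen}$ is within $1/n$ of its conditional mean. This probability exceeds $\delta$ for large $n$. Hence $\epsilon_{\rm pb}$ and $\epsilon_{\rm sd}$ are at least $(1-o(1))\sqrt{2\sigma^2R_1/n}$. Letting $\zeta\to0$ completes the proof. ∎

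## IV. Bounds via Gaussian Side Information

We now turn to $M_m^{\rm ind}$. The advantage of product distributions is that they remain product distributions after each sample is observed in independent noise. We use Gaussian noise, as in Eldan's stochastic localization (see [14]). The differential inequality below is modeled on Villani's proof of the concavity of entropy power [15], with a variance in the role of the dimension.

**Theorem 4.** Consider a channel from $S\in\{\pm1\}^n$ to $W$ whose information density has variance at most $V>0$ under every product input. Let $S$ be uniform, and let $Y_t=tS+B_t$, where $B_t\sim\mathcal N(0,t\,\mathrm{Id})$ is independent of $(W,S)$. Then
$$\mathbb E\big|\mathbb E[S\mid W]\big|^2\le44V,\qquad I(W;Y_{1/2})\le7V,\qquad I(W;S)\le23V\log(e+n/V).$$

*Proof:* Fix $t>0$ and write $Y=Y_t$. Given $Y=y$, the input has the product law $P_y(s)\propto e^{\langle y,s\rangle}$. Let $\imath_y$, $I(y)$ and $q_y$ be the corresponding information density, mutual information and output law. Put $p_w(y)=(dq_y/dq_0)(w)$, which is positive. Then
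$$F:=\log p_W(Y)=\imath_0-\imath_Y$$
is the information density of the pair $(W,Y)$. The hypothesis, applied to $P_0$ and to each $P_y$, gives
$$\|F-I(0)+I(Y)\|_2\le2\sqrt V.\tag{12}$$

The density of $Y$ is $\rho(y)\propto e^{-|y|^2/(2t)}\prod_i\cosh y_i$. Given $W=w$, it is $\rho_w=p_w\rho$, where
$$p_w(y)=\frac{\mathbb E[e^{\langle y,S\rangle}\mid W=w]}{\prod_i\cosh y_i}.$$
Let $\Sigma=\mathrm{Cov}(S\mid W,Y)$ and $\Sigma_0=\mathrm{Cov}(S\mid Y)\preceq\mathrm{Id}$. Differentiating in $y$, we find
$$u:=\nabla F=\mathbb E[S\mid W,Y]-\mathbb E[S\mid Y],\qquad\nabla u=\Sigma-\Sigma_0,\qquad-\nabla^2\log\rho_w=\mathrm{Id}/t-\Sigma.$$
Define $J(t)=\mathbb E|u|^2$ and $H(t)=\mathbb E\operatorname{tr}[(\Sigma-\Sigma_0)^2]$.

*Step 1: a test function.* Let $\Lambda=-\operatorname{div}(\rho_wu)/\rho_w$. Since $\rho_wu=\rho\nabla p_w$ and $\int p_w(y)\,q_0(dw)=1$ for all $y$, we have $\mathbb E[\Lambda\mid Y]=0$. The field $u$ and its derivatives are bounded, and $\rho_w$ has Gaussian tails. We may therefore integrate by parts, once to get $\mathbb E[F\Lambda]=J$, and twice to get
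$$\mathbb E[\Lambda^2]=\mathbb E\big[\operatorname{tr}[(\nabla u)^2]-u^{\mathsf T}(\nabla^2\log\rho_w)u\big]\le H+J/t.$$
Because $\Lambda$ is orthogonal to functions of $Y$, (12) and the Cauchy–Schwarz inequality give
$$J^2\le4V(H+J/t).\tag{13}$$

*Step 2: a differential inequality.* For any law of $S$ on the cube,
$$\frac d{dt}I(S;Y_t)=\frac12\mathbb E\operatorname{tr}\mathrm{Cov}(S\mid Y_t),\qquad\frac d{dt}\mathbb E\operatorname{tr}\mathrm{Cov}(S\mid Y_t)=-\mathbb E\operatorname{tr}[\mathrm{Cov}(S\mid Y_t)^2];$$
see [16] and [14, Eq. (2.25)]. We apply these identities with and without conditioning on $W$. The law of total covariance gives $\mathbb E[\Sigma\mid Y]=\Sigma_0-\mathbb E[uu^{\mathsf T}\mid Y]$. Hence $J=\mathbb E\operatorname{tr}(\Sigma_0-\Sigma)\le n$ and $I(W;Y_t)=\frac12\int_0^tJ$. Moreover,
$$J'=\mathbb E\operatorname{tr}(\Sigma^2-\Sigma_0^2)=H-2\mathbb E[u^{\mathsf T}\Sigma_0u]\ge H-2J.\tag{14}$$

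Combining (13) and (14), we obtain
$$4VJ'\ge J\big(J-4V(2+1/t)\big).$$
The threshold $4V(2+1/t)$ is decreasing. If $J$ exceeded it at some time, then $J$ would grow without bound from that time on, which contradicts $J\le n$. Therefore,
$$J(t)\le4V(2+1/t)\quad\text{for all }t>0.$$

*Step 3: integration.* We now know that $J(t)\le16V$ for $t\ge1/2$. By (14), $e^{2t}J(t)$ is nondecreasing, so $J(t)\le16Ve^{1-2t}$ for $t\le1/2$. Letting $t\to0$ gives the first claim, and integrating gives the second.

Finally, $J(t)\le\mathbb E\operatorname{tr}\Sigma_0=ne^{-t/2}\mathbb E[\operatorname{sech}(\sqrt tG)]\le ne^{-t/2}$. Since $H(S\mid Y_t)$, the conditional entropy of $S$, tends to zero,
$$I(W;S)=\frac12\int_0^\infty J\le7V+\frac12\int_0^\infty\min\{16V,ne^{-t/2}\}\,dt\le23V+16V\log^+\frac n{16V}.$$
This implies the third claim. ∎

### A. Average Generalization Error

We apply Theorem 4 through the supersample of Steinke and Zakynthinou [5]. Let $\tilde Z=(Z_i^+,Z_i^-)_{i\le n}$ consist of $2n$ i.i.d. samples, and let $S$ be uniform and independent of them. The algorithm is trained on $Z_i=Z_i^{S_i}$. The remaining samples $Z_i'=Z_i^{-S_i}$ are independent of $W$. With $v_i=\ell(W,Z_i^+)-\ell(W,Z_i^-)$,
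$$\langle S,v\rangle=n\big(\mathrm{gen}(W,Z^n)-\mathrm{gen}(W,Z'^n)\big).\tag{15}$$
For fixed $\tilde Z$, a product law of $S$ induces a product law of $Z^n$, with the same information density. Theorem 4 thus applies conditionally on $\tilde Z$, for any positive $V\ge(M_2^{\rm ind})^2$.

**Corollary 2.** For such $V$, we have $I(W;S\mid\tilde Z)\le23V\log(e+n/V)$. If the loss takes values in $[0,1]$, then $|\mathbb E[\mathrm{gen}]|\le7M_2^{\rm ind}/\sqrt n$.

*Proof:* The first claim follows by averaging over $\tilde Z$. For the second, (15) and $|v|\le\sqrt n$ give
$$n|\mathbb E[\mathrm{gen}]|=\big|\mathbb E\langle\mathbb E[S\mid W,\tilde Z],v\rangle\big|\le\sqrt{44Vn}.\qquad∎$$

### B. Single-Draw and PAC-Bayesian Bounds

To avoid the logarithmic factor in Corollary 2, we change measure for the noisy vector $Y_{1/2}$ rather than for $S$. Noise is used for a related purpose in stochastic chaining [17]. We need the strong converse lemma [3, Lem. 1]: if $P\ll Q$, then for every event $E$ and $\gamma\in\mathbb R$,
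$$P[E]\le P[\log(dP/dQ)>\gamma]+e^\gamma Q[E].\tag{16}$$

**Theorem 5.** There is a universal constant $C$ for which the right-hand side of (5) is both a single-draw bound and a PAC-Bayesian bound. Furthermore, $\mathbb E[\mathrm{gen}^2]\le C\sigma^2\big(1+(M_2^{\rm ind})^2\big)/n$.

*Proof:* Write $M_m$ for $M_m^{\rm ind}$, assume that it is finite, and let
$$\Gamma=\Gamma(\delta)=M_2^2+M_m\delta^{-1/m}+\log(2/\delta).$$
We write $X\lesssim X'$ if $X\le cX'$ outside an event of probability at most $c\delta$, for a universal $c$. Rescaling $\delta$ by a constant changes $\Gamma$ by at most a constant factor. For the single-draw bound, it is therefore enough to show that $\mathrm{gen}^2\lesssim\sigma^2\Gamma/n$.

Condition on $\tilde Z$, and use the notation in the proof of Theorem 4 with $t=1/2$. Since $I(W;Y)=I(0)-\mathbb EI(Y)$,
$$F=I(W;Y)+[\imath_0-I(0)]-[\imath_Y-I(Y)]+[\mathbb EI(Y)-I(Y)].$$
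The first term is at most $7M_2^2$, and the next two have $L^m$ norm at most $M_m$.

For the last term, note that $\chi^2(P_{y+h}\|P_y)\le|h|^2+o(|h|^2)$. By Lemma 1(a), the continuous function $I(y)$ is $M_2$-Lipschitz. Also, $-\nabla^2\log\rho=2\,\mathrm{Id}-\Sigma_0\succeq\mathrm{Id}$. Under such a density, a $1$-Lipschitz function exceeds its mean by $x$ with probability at most $e^{-x^2/2}$ [18, Ch. 5]. Since $M_2\sqrt{\log(2/\delta)}\le\Gamma$, we conclude that $F\lesssim\Gamma$.

Let $e=v/|v|$, with $e=0$ if $v=0$. Given $\tilde Z$, this is a function of $W$. Under the product of the laws of $W$ and $Y$, the variable $\langle Y,e\rangle$ is centered and $1$-subgaussian. By (16), $|\langle Y,e\rangle|\lesssim\sqrt\Gamma$ under the joint law. Moreover, $|\langle B_{1/2},e\rangle|\lesssim\sqrt\Gamma$, because the noise is independent of $W$. Since $S=2(Y-B_{1/2})$,
$$|\langle S,v\rangle|\lesssim|v|\sqrt\Gamma.\tag{17}$$

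We now remove the conditioning and bound $|v|$. Let $\bar\ell(w,z)=\ell(w,z)-\mathbb E[\ell(w,Z)]$. Subgaussianity gives $\mathbb E\exp(\bar\ell(w,Z)^2/(4\sigma^2))\le\sqrt2$ [19, Thm. 2.6]. Hence
$$\Pr\Big[\sum_i\bar\ell(W,Z_i')^2>4\sigma^2x\Big]\le2^{n/2}e^{-x}.$$
By (3) and Markov's inequality, $\imath_{P_Z^n}\lesssim\sqrt nM_2+\Gamma\lesssim n+\Gamma$. We can thus use (16) to transfer this tail bound to the training set, and obtain
$$\sum_i\bar\ell(W,Z_i)^2+\sum_i\bar\ell(W,Z_i')^2\lesssim\sigma^2(n+\Gamma).\tag{18}$$

If $\Gamma>n$, then (18) and the Cauchy–Schwarz inequality give $\mathrm{gen}^2\lesssim\sigma^2\Gamma/n$. If $\Gamma\le n$, then (18) gives $|v|^2\lesssim\sigma^2n$. The same conclusion then follows from (15), (17), and the subgaussian tail of $\mathrm{gen}(W,Z'^n)$. This proves the single-draw bound, say with constant $C_1$.

Integrating this quantile bound shows that every event $E$ of probability $p>0$ satisfies
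$$\mathbb E[\mathrm{gen}^2\mid E]\le\frac{C_1\sigma^2}{np}\int_0^p\Gamma(s)\,ds\le\frac{3C_1\sigma^2\Gamma(p)}n.$$
Since $\Gamma$ is decreasing, the event $\{\mathbb E[\mathrm{gen}^2\mid Z^n]>3C_1\sigma^2\Gamma(\delta)/n\}$ has probability less than $\delta$. Jensen's inequality gives the PAC-Bayesian bound. Taking $p=1$ and $m=2$ gives the bound on the second moment. ∎

### C. Remarks on the Bounds in Sections IV-A and IV-B

*The rate $M_2^{\rm ind}/\sqrt n$ is optimal.* Let $\mathcal Z=\{\pm1\}^k$ with $k\le n$, and let $W=n^{-1/2}\sum_iZ_i+N$ with $N\sim\mathcal N(0,\mathrm{Id})$. Under any product input, the information density equals $-|N|^2/2-\log q(W)$ plus a constant, where $q$ is the density of $W$. The first term has variance $k/2$.

For the second term, let $q_i$ be the density of $U_i=W-Z_i/\sqrt n$. Convexity and data processing give $\chi^2(q_i\|q(\cdot+z/\sqrt n))\le e^{4k/n}-1$ for each $z\in\mathcal Z$. By tensorization of the variance, the Gaussian Poincaré inequality, and Lemma 1(b),
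$$\mathrm{Var}(\log q(W))\le\mathbb E|\nabla\log q(W)|^2+\sum_i\mathbb E\log^2\frac{q(W)}{q_i(U_i)}\le k+n(e^{4k/n}-1)\le e^4k.$$
Here we used $\nabla\log q(W)=-\mathbb E[N\mid W]$. It follows that $M_2^{\rm ind}\le9\sqrt k$.

Now take $P_Z$ uniform and $\ell(w,z)=\langle\operatorname{sign}w,z\rangle/\sqrt k$, so that $\sigma=1$. Then $\mathbb E[\mathrm{gen}]=\sqrt{k/n}\;\mathbb E[X(2\Phi(X)-1)]$, where $\Phi$ is the normal distribution function and $X$ is a normalized sum of $n$ random signs. By the Paley–Zygmund inequality, the last expectation is bounded below by a positive universal constant.

*The logarithm in Corollary 2 is necessary.* Let $\mathcal Z=\{0,1\}$, and let $W$ list the sums over $k$ disjoint blocks of length $n/k$. Under a product input, these sums are independent, and each has a log-concave mass function $p$, with maximum $p^*$ say. At most $e/p^*$ points have mass at least $p^*/e$. By log-concavity, at most $j(e+1)/p^*$ points have mass at least $p^*e^{-j}$. Hence $\log(p^*/p)$ lies in $(j-1,j]$ with probability at most $j(e+1)e^{1-j}$, and $(M_2^{\rm ind})^2=O(k)$.

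For uniform data, both $I(W;Z^n)$ and $I(W;S\mid\tilde Z)$ equal $\frac k2\log(n/k)+O(k)$. In this example, the variance term in (5) is therefore smaller than the mutual information in (2) by an unbounded factor.
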